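# Complexity of Approximate Inference for Continuous Time Bayesian Networks via Graph Fragmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of inference in a static Bayesian network is governed by the treewidth of its graph. We find the parameter which plays this role for continuous time Bayesian networks (CTBNs) observed through noisy, randomly timed readings. Let $\delta_G(K)$ be the least number of edges per node whose removal breaks the graph $G$ into parts of at most $K$ nodes. A block filter, whose cost is exponential only in $K$, has average error $O(\delta_G(K))$ without any assumption on mixing. Our main results are converses which hold on **every** graph of bounded degree. First, if $\delta_G(K)$ is bounded away from zero, then $G$ carries a nondegenerate CTBN on which all filters of degree less than $K$ fail. Hence a class of graphs admits dimension-free inference of bounded degree if and only if it is hyperfinite. Second, if exponentially secure local pseudorandom generators exist, then no algorithm of cost $2^{cK}$ can guarantee an error below $\delta_G(K)$, up to logarithmic factors. We also treat smoothing and networks with unknown structure.

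**Keywords and phrases:** continuous time Bayesian networks, CTBN, incomplete data, filtering, smoothing, hyperfinite graphs, low-degree estimators, pseudorandom generators.

# 1 Introduction

## 1.1 Motivation

Likelihood methods for CTBNs with incomplete data need the conditional distribution of the hidden states. Shpak (2022, Chapter 6) learns the structure of such a network by a stochastic proximal gradient method, and obtains this distribution from the sampler of Rao and Teh (2013). The sampler is run on the joint state space, whose size is exponential in the number of nodes.

Chapter 3 of the same thesis explains the source of the difficulty. In a static network, clique trees turn a simple graph into a fast algorithm. In a CTBN all connected variables become dependent as time passes, even on a chain, and message passing is only an approximation. This leaves a basic question: **which graphs make inference in CTBNs tractable?** We answer it for data generated by the network, with the error averaged over nodes and time.

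## 1.2 Earlier work

For static networks, bounded treewidth is sufficient for efficient inference (Lauritzen and Spiegelhalter, 1988). Under complexity assumptions it is also essentially necessary (Kwisthout et al., 2010; see also Marx, 2010).

CTBNs were introduced by Nodelman et al. (2002). Approximate inference in them is NP-hard in the worst case (Sturlaugson and Sheppard, 2014). Practical methods include expectation propagation (Nodelman et al., 2005) and variational approximations (Cohn et al., 2009; Linzner and Koeppl, 2018). Boyen and Koller (1998) bounded the error of factored filters in terms of a mixing rate, and Celikkaya et al. (2011) studied such filters in continuous time. The dimension-free bounds of Rebeschini and van Handel (2015a) and Rimella and Whiteley (2022) hold at individual sites, but require weak dependence.

Two papers are closest to ours. Rebeschini and van Handel (2015b) used entropy to prove filter stability for translation-invariant systems in continuous time. El Alaoui and Montanari (2021) studied static estimation with a small fraction of labels revealed. They proved that local algorithms are optimal on amenable graphs for almost every such fraction, and can fail on random regular graphs. Their guiding question was on which graphs an information–computation gap exists.

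Our upper bound is a short quantitative form of the entropy argument in these two papers, and is also related to Sharan et al. (2018). The main novelty lies in the lower bounds. To our knowledge, no converse valid on every graph was known.

## 1.3 Overview of the paper and its contributions

Section 2 contains the definitions. The results are stated in Section 3, proved in Section 4 and extended in Section 5. The contributions are as follows:

- we bound the error of a block filter by the fragmentation profile $\delta_G(K)$, for arbitrary bounded intensities and any initial distribution (Theorem 3.1);
- we prove an unconditional converse for filters of low degree on every graph of bounded degree, with any orientation of its edges (Theorem 3.2), and deduce a dichotomy for classes of graphs (Corollary 3.3);
- under a cryptographic assumption, we prove that on every such graph the block filter is optimal among all algorithms, up to logarithmic factors (Theorem 3.4);
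- we extend the dichotomy to smoothing, and the upper bound to networks whose graph and intensities are unknown.

# 2 Preliminaries

## 2.1 Notation

Logarithms are natural. We write $\mathsf H$ for entropy and $\mathrm{KL}$ for relative entropy. For probability vectors let $h^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2$. Recall that

$$\tfrac14\|p-p'\|_1^2\le h^2(p,p')\le \mathrm{KL}(p\|p').\tag{2.1}$$

Throughout, $G=(\mathcal V,\mathcal E)$ is an undirected graph with $d\ge2$ nodes and degrees at most $D$. The set of edges leaving $S\subseteq\mathcal V$ is denoted by $\partial S$.

## 2.2 CTBNs with incomplete data

A *CTBN on $G$* is a Markov jump process $X$ on $\prod_w\mathcal X_w$ in which one node changes at a time. The node $w$ jumps from $s$ to $s'$ with intensity $Q_w(c;s,s')$, where $c$ is the configuration of its parents. All parents of $w$ are its neighbours in $G$. We assume that

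$$|\mathcal X_w|\le m,\qquad \sum_{s'\ne s}Q_w(c;s,s')\le\Lambda .$$

The initial distribution $\nu$ is arbitrary.

Each node is read at the points of its own Poisson process on $[0,T]$, independent of $X$. We choose the unit of time so that its rate is 1. A reading of $w$ at time $t$ is drawn, conditionally independently of the others, from $g_w(X_w(t),\cdot)$. The finite stochastic matrix $g_w$ is called the *sensor*. We list the readings in time order as $(w_r,t_r,Y_r)$ and put $\Pi=\{(w_r,t_r)\}$. For every nonnegative predictable $F$ we have

$$\mathbb E\sum_rF(w_r,t_r)=\sum_w\int_0^T\mathbb E F(w,t)\,dt.\tag{2.2}$$

The *exact filter* $\pi_{w,t}$ is the distribution of $X_w(t)$ given the readings of all nodes before time $t$. Thus $p_r=\pi_{w_r,t_r}g_{w_r}$ is the distribution of $Y_r$ given $\Pi,Y_1,\dots,Y_{r-1}$. A *filter* is any estimate $\hat\pi_{w,t}$ of $\pi_{w,t}$ based on the same readings. We use two risks:

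$$\mathcal R(\hat\pi)=\frac1{dT}\sum_w\int_0^T\mathbb E\,h^2(\pi_{w,t}g_w,\hat\pi_{w,t}g_w)\,dt,\qquad
\mathcal S(\hat\pi)=\frac1{dT}\sum_w\int_0^T\mathbb E\|\pi_{w,t}-\hat\pi_{w,t}\|_2^2\,dt .$$

The first compares the forecasts of a reading, and the second compares the distributions of the hidden state. The network is *$\sigma$-observable* if $\|xg_w\|_1\ge\sigma\|x\|_2$ for every $w$ and every real vector $x$ with zero sum. This holds for some $\sigma>0$ whenever each sensor has linearly independent rows. In that case (2.1) gives

$$\mathcal S(\hat\pi)\le4\sigma^{-2}\mathcal R(\hat\pi).\tag{2.3}$$

We measure the complexity of a filter in two ways.

**Definition 2.1.** A filter has *degree at most $K$* if every coordinate of $\hat\pi_{w,t}$ is a sum of square integrable terms, each depending on the readings of at most $K$ nodes. When the risk is $\mathcal S$, the vector $\hat\pi_{w,t}$ need not be a probability vector.

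This class contains all polynomials of degree $K$ in the data. It also contains all procedures which inspect the full records of $K$ adaptively chosen nodes. Degree is a standard proxy for computational difficulty in statistics (Schramm and Wein, 2022; Kunisky, 2024).

**Definition 2.2.** A filter has *cost at most $M$* if, for each $w$, $t$ and each fixed $\Pi$, the binary digits of $\hat\pi_{w,t}$ are computed from the values $Y_r$ by a Boolean circuit with at most $M$ gates, outputs included.

Any preprocessing of the network and of the reading times is free of charge here. So a lower bound on the cost is also a lower bound on the running time, up to a polynomial.

## 2.3 Fragmentation

**Definition 2.3.** The *fragmentation profile* of $G$ is

$$\delta_G(K)=\frac1d\min\#\{\text{edges joining different blocks}\},$$

where the minimum is over partitions of $\mathcal V$ into blocks of at most $K$ nodes. A class $\mathscr C$ of graphs is *hyperfinite* (Elek, 2007) if $\sup_{G\in\mathscr C}\delta_G(K)\to0$ as $K\to\infty$.

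For bounded degree, the profile is $O(1/K)$ on chains and trees, and $O(K^{-1/n})$ on $n$-dimensional grids. It is $O(K^{-1/2})$ on graphs with an excluded minor, by the separator theorem of Alon et al. (1990). On expanders it stays bounded away from zero for $K\le d/2$.

# 3 Main results

Fix a partition attaining $\delta_G(K)$. Call $w$ a *boundary node* if it has a parent in another block. The *cut network* is obtained by setting all jump intensities of the boundary nodes to $\Lambda/m$ and taking the uniform initial distribution. The *block filter* $\tilde\pi$ is the exact filter of the cut network, applied to the true data.

The blocks of the cut network are independent. Hence $\tilde\pi$ has degree at most $K$, and each reading requires one matrix exponential and one Bayes update in dimension at most $m^K$.

**Theorem 3.1.** *For every CTBN on $G$ and all $K,T$,*

$$\mathcal R(\tilde\pi)\le2\Lambda(1+\log m)\,\delta_G(K)+\frac{\log m}{T}.\tag{3.1}$$

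The bound involves neither the stationary distribution nor a spectral gap, and intensities may vanish. The next theorem shows that a small profile is also necessary.

**Theorem 3.2.** *For every $D$ and $\delta\in(0,1]$ there are positive constants $m,\Lambda,\sigma,c,T_0$ with the following property. Let $\delta_G(K)\ge\delta$, and orient the edges of $G$ arbitrarily. Then there is a $\sigma$-observable CTBN with parameters $m,\Lambda$, using only these arrows, such that*

$$\mathcal S(\hat\pi)\ge c$$

*for all $T\ge T_0$ and all filters of degree less than $K$. All its jump intensities and sensor probabilities are at least $c$.*

The constants depend on neither $d$ nor $K$. In particular, on every family of bounded-degree expanders a fixed accuracy requires degree proportional to $d$, even for acyclic networks.

**Corollary 3.3.** *For a class $\mathscr C$ of graphs with degrees at most $D$ the following are equivalent.*

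1. *The class $\mathscr C$ is hyperfinite.*
2. *For all $m,\Lambda,\sigma,\varepsilon$ there are $K$ and $T_0$ such that, for $T\ge T_0$, every $\sigma$-observable CTBN with these parameters on a graph from $\mathscr C$ has a filter of degree at most $K$ with $\mathcal S\le\varepsilon$.*

To bound the cost of arbitrary algorithms we need a complexity assumption.

**Assumption A.** For every integer $a$ there are $b,\alpha>0$ such that for all large $n$ there is a map $F_n:\{0,1\}^n\to\{0,1\}^{an}$ with two properties. Each output depends on at most $b$ inputs, and each input affects at most $b$ outputs. No circuit with at most $2^{\alpha n}$ gates distinguishes the image of a uniform input from a uniform string with advantage greater than $1/10$.

This is the assumption that exponentially secure local pseudorandom generators with linear stretch exist. The usual candidate is the function of Goldreich (2000) on a biregular expander; see also Applebaum et al. (2008) and Applebaum (2017).

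**Theorem 3.4.** *Suppose that Assumption A holds. For every $D$ there are $c,C>0$ with the following property. For every $G$ and every $K\ge C$ there is a CTBN on $G$, with $\Lambda=1$, $m\le Cd\log d$ and a known initial state, such that*

$$\mathcal R(\hat\pi)\ge c\,\frac{\delta_G(K)}{\log^2d}$$

*for all $T\ge Cd\log d$ and all filters of cost at most $2^{cK}$.*

For networks with these parameters and $\delta_G(K)>0$, the block filter uses $2^{O(K\log d)}$ arithmetic operations per reading and has risk $O(\delta_G(K)\log d)$. So on each individual graph, **the curve $K\mapsto\delta_G(K)$ is the optimal trade-off between the logarithm of the cost and the error**, up to logarithmic factors in both coordinates.

**Example 3.5.** Consider a large $n$-dimensional cubic grid. Apply Proposition 4.5 below to disjoint cubes of side $\lfloor K^{1/n}\rfloor+1$, whose edge expansion is of order $K^{-1/n}$. It gives the lower bound $cK^{-1/n}/\log K$, with $m=O(K^{1/n}\log K)$. Together with Theorem 3.1, this shows that for $\Lambda=1$ and $m=O(1/\varepsilon)$ the work needed to reach risk $\varepsilon$ is $\exp(\varepsilon^{-n+o(1)})$.

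In particular, under Assumption A there is no algorithm polynomial in $d$, $m$, $T$ and $1/\varepsilon$ even on a chain, whose treewidth is 1. On the other hand, grids have unbounded treewidth, and every fixed accuracy is reached on them in linear time.

# 4 Proofs of the main results

## 4.1 Auxiliary results

The first lemma says that the exact filter predicts well whenever the readings have a short description.

**Lemma 4.1.** *Suppose that each reading is a pair $Y_r=(L_r,Z_r)$. Let $U$ be a discrete random variable such that every $Z_r$ is a function of $\Pi,U,L_1,\dots,L_r$. Then*

$$\mathbb E\sum_r-\log p_r(Z_r\mid L_r)\le\mathsf H(U\mid\Pi).$$

*Proof.* Condition on $\Pi$ and write $I$ for mutual information. We have

$$\mathsf H(Z_r\mid Y_{<r},L_r)=I(Z_r;U\mid Y_{<r},L_r)\le I(Y_r;U\mid Y_{<r}).$$

By the chain rule, the sum of the right-hand sides is at most the entropy of $U$. ∎

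We shall bound $\mathsf H(U\mid\Pi)$ by the expected length of a prefix code for $U$, measured in nats.

The second lemma finds expanding parts in a graph which does not fragment. For $W\subseteq\mathcal V$ let $\phi(W)$ be the minimum of $|\partial S|/|S|$ over $S\subset W$ with $0<|S|\le|W|/2$, the boundary being taken in the graph induced on $W$.

**Lemma 4.2.** *Let $\delta_G(K)\ge\delta>0$.*

*(a) There is an induced subgraph $G_0=(\mathcal V_0,\mathcal E_0)$ with $|\mathcal E_0|\ge\delta d/2$ in which $|\partial S|>\delta|S|/2$ for every nonempty set $S$ of at most $K$ nodes.*

*(b) There are disjoint sets $W_i$ with $|W_i|>K$, $\phi(W_i)>0$ and*

$$\sum_i\phi(W_i)|W_i|\ge\frac{\delta d}{2\lceil\log_2d\rceil}.$$

*Proof.* (a) As long as the remaining graph has a nonempty set with $|S|\le K$ and $|\partial S|\le\delta|S|/2$, remove this set. Let $G_0$ be what is left. The removed sets and the singletons of $\mathcal V_0$ form an admissible partition. It cuts at most $\delta d/2+|\mathcal E_0|$ edges, and this number must be at least $\delta d$.

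(b) Starting from $\mathcal V$, split every set $W$ with more than $K$ nodes along a cut attaining $\phi(W)$. Let $S_W$ be the smaller side. The process ends with an admissible partition, so $\sum_W\phi(W)|S_W|\ge\delta d$.

Group the sets which were split into the size classes $(2^{j-1},2^j]$. One class contributes at least $\delta d/\lceil\log_2d\rceil$ to the sum. Since $S_W$ is never in the class of $W$, the sets of this class form nested chains, and different chains are disjoint. Within one chain the sets $S_W$ are disjoint, so their total size is at most twice the size of any member of the chain. From each chain take the member with the largest $\phi$, and discard it if $\phi=0$. ∎

## 4.2 The block filter

*Proof of Theorem 3.1.* Let $P$ and $\tilde P$ be the distributions of the trajectory in the true and in the cut network. The formula for the density of a Markov jump process gives

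$$\mathrm{KL}(P\|\tilde P)=\mathrm{KL}(\nu\|\tilde\nu)+\mathbb E\int_0^T\sum_w\sum_{s'\ne X_w(t)}\Big(Q_w\log\frac{Q_w}{\tilde Q_w}-Q_w+\tilde Q_w\Big)dt,\tag{4.1}$$

where the intensities are those of the jump to $s'$ from the current configuration.

The first term is at most $d\log m$. Only boundary nodes contribute to the second. There are at most $2d\,\delta_G(K)$ of them, and each contributes at most $T\Lambda(1+\log m)$.

Given $\Pi$, the readings are generated from the trajectory by the same kernel in both networks. Data processing and the chain rule yield

$$\mathbb E\sum_r\mathrm{KL}\big(p_r\,\big\|\,\tilde\pi_{w_r,t_r}g_{w_r}\big)\le\mathrm{KL}(P\|\tilde P).\tag{4.2}$$

The block filter is almost surely well defined because $P\ll\tilde P$. We conclude by (2.1) and (2.2). ∎

## 4.3 Filters of low degree

We construct a network whose readings are slightly redundant as a whole, although any $K$ nodes see almost no redundancy. It is an asynchronous, streaming relative of the graph codes of Tanner (1981) and Sipser and Spielman (1996).

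Take $G_0$ from Lemma 4.2(a) and let $k_v\in[1,D]$ be the degree of $v$ in $G_0$. Put $\gamma=\delta/(20D)$. Choose a power $q$ of 2 such that

$$6\log9\le\tfrac18\gamma\log q.$$

Let $\ell\ge112/\gamma$ be an integer, to be fixed later, and put $\kappa=\ell^{-2}$.

**Model 1.** Nodes outside $\mathcal V_0$ have one state and a constant reading. Each arrow $e$ of $G_0$ has a *source register* at its tail and a *copy register* at its head. Each register holds $6\ell$ elements of the field $\mathbb F_q$. The state of $v$ consists of its $k_v$ registers. Three kinds of events are triggered by independent Poisson clocks.

- *Shift* of $e$, at rate $2-\gamma$: the source register drops its first element and appends a new uniform one.
- *Copy* of $e$, at rate 1: the copy register is overwritten by the source register.
- *Reset* of $v$, at rate $\kappa$: all elements held by $v$ are replaced by new uniform ones.

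We start at time $-2\ell$ with independent uniform elements and let $\nu$ be the distribution at time 0.

A reading of $v$ is a pair $(L,Z)$. Here $L$ is a uniform $k_v\times6\ell k_v$ matrix and $Z=LX_v(t)$. With probability $\kappa$ the reading is *corrupted*, and $Z$ is then replaced by an independent uniform vector.

This is a CTBN with $m=q^{6\ell D}$ and $\Lambda=2D+1$. Resets and corruption make all intensities and sensor probabilities positive.

Fix a nontrivial additive character $\chi:\mathbb F_q\to\{-1,1\}$. For a real vector $\mu$ indexed by $\mathcal X_v$ and for $\xi\in\mathcal X_v$, put $f_\xi(\mu)=\sum_x\mu(x)\chi(\xi\cdot x)$. For uniform $\xi$, Parseval's identity reads

$$\mathbb E_\xi f_\xi(\mu)^2=\|\mu\|_2^2.\tag{4.3}$$

If the state has distribution $\mu$, then

$$\mathbb E[\chi(u\cdot Z)\mid L]=(1-\kappa)f_{L^\top u}(\mu)\qquad\text{for }u\ne0.\tag{4.4}$$

So the distribution of a reading determines $\mu$. There are at most $D$ different nontrivial sensors. Therefore the network is $\sigma$-observable, with $\sigma$ depending only on $q$, $\ell$ and $D$.

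**Lemma 4.3.** *There is $T_0=T_0(\delta,D,\ell)$ such that for $T\ge T_0$*

$$\sum_{w\in\mathcal V_0}\int_0^T\mathbb E\|\pi_{w,t}\|_2^2\,dt\ge\tfrac12\gamma q^{-D}|\mathcal E_0|T .$$

*Proof.* For each arrow write down, in time order, its shifts and copies, and the resets, intact readings and corrupted readings at each of its two ends, up to time $T$. With a terminating letter this is a word in a nine-letter alphabet. Its expected length is at most $6(T+2\ell)+1$.

Append all field elements created in the two registers of the arrow. For each corrupted reading, distribute the $k_v$ coordinates of $Z$ among the $k_v$ incident arrows and append them too. The expected number of field elements per arrow is at most

$$12\ell+(T+2\ell)(2-\gamma+12\ell\kappa+2\kappa).$$

Let $U$ be the collection of these records. Together with $\Pi$ and $L_r$ it determines $Z_r$. We have $12\ell\kappa+2\kappa\le\gamma/8$. By the choice of $q$, for large $T$ we obtain

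$$\mathsf H(U\mid\Pi)\le(2-\gamma/2)|\mathcal E_0|T\log q .$$

The expected total number of coordinates of the vectors $Z_r$ is $2|\mathcal E_0|T$. Summing over readings in $\mathcal V_0$, Lemma 4.1 therefore gives

$$\mathbb E\sum_r\mathrm{KL}\big(p_r(\cdot\mid L_r)\,\big\|\,\mathrm{uniform}\big)\ge\tfrac12\gamma|\mathcal E_0|T\log q.\tag{4.5}$$

Relative entropy is at most the chi-square divergence. By (4.4), the latter is at most $\sum_{u\ne0}f_{L_r^\top u}(\pi_{w_r,t_r})^2$. Each $L_r^\top u$ is uniform and independent of the past. By (4.3), the average of this sum over $L_r$ is at most $q^D\|\pi_{w_r,t_r}\|_2^2$. It remains to use (2.2) and $\log q\ge1$. ∎

The constant in this lower bound does not depend on $\ell$. We now show that, for large $\ell$, few nodes know almost nothing.

Call the independent uniform variables created in the registers *symbols*. Let $\Theta$ consist of all the clocks, $\Pi$, the corruption indicators and the replacement vectors. Then $\Theta$ determines which symbol occupies which position at each time, and a node never holds the same symbol twice. Hence, given $\Theta$, each row of a matrix $L_r$ is a linear form in the symbols. Its coefficients on the symbols held by $w_r$ at time $t_r$ are independent and uniform.

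Fix $w\in\mathcal V_0$ and $t\in(0,T]$. Let $\Omega_\xi$ be the event that, for some set of fewer than $K$ nodes, the form $\xi\cdot X_w(t)$ lies in the span of the rows of all their readings in $[0,T]$.

**Lemma 4.4.** *We have $\mathbb E_\xi\mathbb P(\Omega_\xi)\le\eta(\ell)$, where the function $\eta$ depends only on $\delta$ and $D$, and $\eta(\ell)\to0$ as $\ell\to\infty$.*

*Proof.* **Step 1: symbols which are visible only locally.** Let slot $i$ be the interval $((i-1)\ell,i\ell]$, and let the dynamics continue after $T$. For $i\ge1$, call the pair $(e,i)$ *good* if in each of the slots $i-2,\dots,i+3$:

- the number of shifts of $e$ lies in $[2(1-\gamma)\ell,\,2\ell]$;
- there is a copy of $e$;
- neither end of $e$ is reset.

The probability $\beta(\ell)$ that a pair is not good tends to 0 as $\ell\to\infty$. For a good pair let $P_{e,i}$ be the set of symbols appended to $e$ in slot $i-2$. Otherwise let $P_{e,i}=\emptyset$. These sets are pairwise disjoint.

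Let $(e,i)$ be good. At most $6\ell$ shifts occur in slots $i-2,i-1,i$, so the source register holds all of $P_{e,i}$ throughout slots $i-1$ and $i$. A copy occurs in slot $i-1$, so *both ends of $e$ hold all of $P_{e,i}$ throughout slot $i$*.

At least $6\ell$ shifts occur in slots $i-1,\dots,i+2$, and a copy follows in slot $i+3$. So *these symbols appear only at the ends of $e$, and only in slots $i-2,\dots,i+3$*.

**Step 2: a union bound over linear relations.** Call a pair $(v,i)$ a *cell*. Two cells are adjacent if their nodes are equal or adjacent in $G_0$, and their slots differ by at most 3. Each cell has at most $7(D+1)$ neighbours. Regard the uniform vector $\xi$ as an additional row, placed in the cell $o$ which contains $(w,t)$.

On $\Omega_\xi$ some linear combination of rows from at most $K$ nodes vanishes, and $\xi$ has coefficient 1 in it. Consider the cells containing a row with a nonzero coefficient, and let $\Gamma$ be the connected component of $o$ among them. Put

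$$\Gamma_i=\{v:(v,i)\in\Gamma\},\qquad P(\Gamma)=\bigcup_{(v,i)\in\Gamma}\ \bigcup_{e\ni v}P_{e,i}.$$

Then $|\Gamma_i|\le K$. By Step 1, every row which involves a symbol of $P(\Gamma)$ lies in $\Gamma$ or in an adjacent cell. Hence the part of the combination which comes from $\Gamma$ has coefficient zero on every symbol of $P(\Gamma)$.

Now fix $\Theta$, a set $\Gamma$, and a combination of rows in $\Gamma$ with a nonzero coefficient in every cell. By Step 1, each symbol of $P(\Gamma)$ is involved in some row with a nonzero coefficient. Thus the resulting coefficients of these symbols are independent and uniform. They all vanish with probability $q^{-|P(\Gamma)|}$.

There are at most $q^{N(\Gamma)}$ combinations, where $N(\Gamma)$ is the number of rows in $\Gamma$ other than $\xi$. Consequently

$$\mathbb E_\xi\mathbb P(\Omega_\xi)\le\sum_\Gamma\mathbb E\min\{1,q^{N(\Gamma)-|P(\Gamma)|}\},\tag{4.6}$$

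where the sum is over finite connected sets $\Gamma\ni o$ with all $|\Gamma_i|\le K$.

**Step 3: expansion.** Fix such a set $\Gamma$. Let $A=\sum_{(v,i)\in\Gamma}k_v$, so that $|\Gamma|\le A\le D|\Gamma|$. Let $B$ be the number of pairs $(e,i)$ in which $e$ touches $\Gamma_i$. By Lemma 4.2(a),

$$2B=A+\sum_i|\partial\Gamma_i|\ge A+\tfrac12\delta|\Gamma|\ge(1+10\gamma)A .$$

Suppose that $N(\Gamma)\le(1+\gamma)A\ell$, and that at most $\gamma B$ of these pairs are not good. Since $\gamma\le1/20$,

$$|P(\Gamma)|\ge2(1-\gamma)^2B\ell\ge(1-2\gamma)(1+10\gamma)A\ell\ge(1+2\gamma)A\ell .$$

In this case $q^{N(\Gamma)-|P(\Gamma)|}\le2^{-\gamma\ell|\Gamma|}$.

It remains to bound the probability that one of the two suppositions fails. The variable $N(\Gamma)$ is a sum of independent Poisson variables with means at most $\ell$ and weights $k_v\le D$. Hence $\log\mathbb Ee^{sN(\Gamma)}\le A\ell(s+Ds^2)$ for $0\le s\le1/D$. Taking $s=\gamma/(2D)$ gives

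$$\mathbb P\big(N(\Gamma)>(1+\gamma)A\ell\big)\le\exp\big(-\gamma^2\ell|\Gamma|/(4D)\big).$$

Two pairs depend on disjoint parts of the clocks, unless their arrows share an end and their slots differ by at most 5. So every collection of pairs contains a fraction at least $1/(22D)$ of mutually independent ones. The probability that more than $\gamma B$ pairs are not good is therefore at most

$$\big(2\beta(\ell)^{\gamma/(22D)}\big)^B,\qquad\text{where }B\ge|\Gamma|/2 .$$

Altogether, for large $\ell$ the term of $\Gamma$ in (4.6) is at most $3\theta(\ell)^{|\Gamma|}$, with $\theta(\ell)\to0$. The number of connected sets of $n$ cells containing $o$ is at most $(7e(D+1))^n$. Summing the geometric series finishes the proof. ∎

*Proof of Theorem 3.2.* Use Model 1, with $\ell$ so large that $\eta(\ell)\le\gamma q^{-D}/16$. All its parameters now depend only on $\delta$ and $D$.

Let $\hat\pi$ have degree less than $K$. Fix $w\in\mathcal V_0$, $t$ and $\xi$, and write

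$$f=f_\xi(\pi_{w,t}),\qquad\hat f=f_\xi(\hat\pi_{w,t}),\qquad\psi=\chi(\xi\cdot X_w(t)).$$

Condition on $\Theta$ and on all the matrices $L_r$. The symbols remain independent and uniform. Outside $\Omega_\xi$, the variable $\xi\cdot X_w(t)$ is uniform and independent of the readings of any given set of fewer than $K$ nodes. So $\psi$ is conditionally orthogonal to each term of $\hat f$, and hence to $\hat f$.

Since $f$ is the conditional expectation of $\psi$ given the past readings,

$$\mathbb E f\hat f=\mathbb E\psi\hat f=\mathbb E[\psi\hat f;\Omega_\xi]\le\big(\mathbb P(\Omega_\xi)\,\mathbb E\hat f^2\big)^{1/2}.$$

It follows that $\mathbb E(f-\hat f)^2\ge\mathbb Ef^2-\mathbb P(\Omega_\xi)$. Averaging over $\xi$ and using (4.3), we get

$$\mathbb E\|\pi_{w,t}-\hat\pi_{w,t}\|_2^2\ge\mathbb E\|\pi_{w,t}\|_2^2-\gamma q^{-D}/16.\tag{4.7}$$

Now sum over $w\in\mathcal V_0$ and integrate over $t$. By Lemma 4.3 and the inequalities $|\mathcal V_0|\le2|\mathcal E_0|$ and $|\mathcal E_0|\ge\delta d/2$, we obtain $\mathcal S(\hat\pi)\ge\gamma q^{-D}\delta/8$. Let $c$ be the minimum of this number and of the lower bounds on the intensities and sensor probabilities. ∎

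*Proof of Corollary 3.3.* Theorem 3.1 and (2.3) show that 1 implies 2. If 1 fails, there is $\delta\in(0,1]$ such that for every $K$ some $G\in\mathscr C$ has $\delta_G(K+1)\ge\delta$. Theorem 3.2 then contradicts 2 with $\varepsilon=c/2$. ∎

## 4.4 Arbitrary filters

We make the network evaluate a pseudorandom generator repeatedly and display its outputs. Hardness of prediction in hidden Markov models was obtained in a related way by Sharan et al. (2018). The use of flows to place a hard instance on an arbitrary graph follows Marx (2010). We need two results on routing.

**(R1)** (Leighton and Rao, 1999). Consider two graphs of bounded degree on the same $n$ nodes, the second with edge expansion $\phi>0$. The edges of the first can be routed as paths in the second so that all path lengths, and the number of paths through any edge, are $O(\phi^{-1}\log n)$. The constant depends only on the degree bounds.

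**(R2)** (Leighton et al., 1994). Suppose that packets follow edge-simple paths of length at most $l$, with at most $l$ paths through any edge. They can be delivered in $O(l)$ synchronous steps, with one packet crossing an edge per step and with edge queues of bounded size.

**Proposition 4.5.** *Under Assumption A, for every $D$ there are $c,C,C_0>0$ with the following property. Let $K\ge C$, and let $W_i$ be disjoint sets with $|W_i|>K$ and $\phi(W_i)>0$. Put*

$$J_i=\lceil C_0\log|W_i|/\phi(W_i)\rceil .$$

*There is a CTBN on $G$, with $\Lambda=1$, $m\le C\max_iJ_i$ and a known initial state, such that for $T\ge C\max_iJ_i$ every filter of cost at most $2^{cK}$ satisfies*

$$\mathcal R(\hat\pi)\ge\frac1{64d}\sum_i\frac{|W_i|}{J_i}.$$

Put $\mu=2\log(2D+2)$ and take the generators of Assumption A with $a=\lceil3000\mu\rceil$.

**Model 2.** Nodes outside the sets $W_i$ have one state and a constant reading, and different sets evolve independently. Consider one set $W=W_i$, and write $n=|W|$ and $J=J_i$. Assign to each node one input and $a$ outputs of $F_n$.

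We first describe a synchronous computation, divided into *epochs* of $J$ steps. In step 1 of an epoch each node erases its memory and draws a uniform *seed bit*. The seed bits are then sent to the nodes whose outputs depend on them. In steps $J-a,\dots,J-1$ each node *displays* its outputs, one per step.

By (R1) and (R2) this is possible with bounded memory at each node, if $C_0$ is large enough. The routing schedule does not depend on the bits. So, apart from the drawing of seed bits, the memory of $w$ after step $j+1$ is a fixed function of $j\bmod J$ and of the memories of $w$ and its neighbours after step $j$.

We turn this computation into a CTBN by local synchronization (Awerbuch, 1985). A node which has made $j$ steps stores $j\bmod J$ and its memories after steps $j$ and $j-1$. Initially $j=0$ and the memories are blank. Each node has a Poisson clock of rate 1. When it rings, the node makes its next step, unless some neighbour in $W$ is one step behind.

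The step counts of neighbours never differ by more than 1. Hence this rule can be checked from the stored counters, and the memories needed for a step are available. The number of states is $O(J)$.

A reading is the pair $(L,Z)$, where $L=j\bmod J$ and $Z$ is the displayed bit. We put $Z=0$ if nothing is displayed.

*Proof of Proposition 4.5.* Use Model 2 and put $\Sigma=T\sum_i|W_i|/J_i$. Let $\Theta$ consist of $\Pi$ and the clocks. It determines the times of all steps and is independent of the seed bits.

**Step 1: the exact filter is rarely surprised.** Let $\omega_r$ be the integer part of $1/J$ times the number of steps made by $w_r$ since its previous reading, or since time 0 if there is none. Let $U$ consist of all $\omega_r$ and all seed bits drawn before $T$. From $\Pi$, $U$ and $L_1,\dots,L_r$ we recover the step count of $w_r$ at time $t_r$, and hence $Z_r$.

The seed bits of one node, followed by a terminating letter, have expected code length at most $(T/J+2)\log3\le3.3\,T/J$.

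The event $\omega_r\ge k$ requires that the last $kJ$ events before $t_r$, among the rings and readings of that node, are all rings. By (2.2), the expected sum of the $\omega_r$ at one node is at most $T\sum_{k\ge1}2^{-kJ}\le2^{1-J}T$. Encode each $\omega_r$ according to the geometric distribution $(1-2^{-J})2^{-J\omega}$. The expected length per node is at most

$$2^{1-J}(J\log2+1)\,T\le T/(2J),$$

because $J\ge a$.

Thus $\mathsf H(U\mid\Pi)\le4\Sigma$, and Lemma 4.1 gives

$$\mathbb E\,\#\{r:p_r(Z_r\mid L_r)<3/4\}\le\frac{4\Sigma}{\log(4/3)}\le14\Sigma.\tag{4.8}$$

**Step 2: many outputs are read.** Let $\tau_{w,j}$ be the time of step $j$ of $w$. It is the first ring of the clock of $w$ after $\max_u\tau_{u,j-1}$, where $u$ ranges over $w$ and its neighbours in $W$. The strong Markov property and induction give $\mathbb Ee^{\tau_{w,j}/2}\le(2D+2)^j$. Hence $\mathbb E\tau_{w,j}\le\mu j$.

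For $j\le T/(4\mu)$ we therefore have $\tau_{w,j}\le T/2$ with probability at least $1/2$. Independently of the past, the next unit of time contains a reading of $w$ and no ring with probability $e^{-1}(1-e^{-1})>1/5$. So each such step is read before $T$ with probability at least $1/10$. If $T\ge8\mu J$, these steps include at least $T/(8\mu J)$ complete epochs.

Call a reading *fresh* if it is the first reading of its node during a display step. We have shown that

$$\mathbb E\,\#\{\text{fresh readings}\}\ge\frac{a\Sigma}{80\mu}.\tag{4.9}$$

**Step 3: a cheap filter cannot predict fresh readings.** Put $\hat p_r=\hat\pi_{w_r,t_r}g_{w_r}$. We take $\hat p_r(\cdot\mid L)$ to be uniform if $\hat p_r$ gives $L$ probability zero. Let $\hat Z_r$ be a most probable bit under $\hat p_r(\cdot\mid L_r)$, with ties resolved in favour of 0.

Fix $\Theta$ and a fresh reading $r$. Fix also all seed bits except the $n$ bits of its own set and epoch. Then $Z_r$ is one output of $F_n$ at a uniform input. Every earlier $Z_{r'}$ is a constant or a *different* output of $F_n$ at the same input, and all the counters $L_{r'}$ are constants.

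If the filter has cost $M\le2^{cK}$, then a circuit with $O(M^2)$ gates tests, from the outputs of $F_n$, whether $\hat Z_r=Z_r$. For small $c$ and large $C$ this is at most $2^{\alpha n}$ gates, since $n>K$. The test accepts a uniform string with probability $1/2$. By Assumption A, $\mathbb P(\hat Z_r\ne Z_r\mid\Theta)\ge2/5$. Together with (4.9) this gives

$$\mathbb E\,\#\{r:\hat p_r(Z_r\mid L_r)\le1/2\}\ge\frac{a\Sigma}{200\mu}\ge15\Sigma.\tag{4.10}$$

**Step 4: conclusion.** By (4.8) and (4.10), the expected number of readings with $p_r(Z_r\mid L_r)\ge3/4$ and $\hat p_r(Z_r\mid L_r)\le1/2$ is at least $\Sigma$. By (2.1),

$$\mathbb E\sum_rh^2\big(p_r(\cdot\mid L_r),\hat p_r(\cdot\mid L_r)\big)\ge\Sigma/16 .$$

Put $p_r'(L,Z)=p_r(L)\hat p_r(Z\mid L)$. The average of the $r$-th term over $L_r$ equals $h^2(p_r,p_r')$. The distance $h(\hat p_r,p_r')$ is the distance between the marginals of $L$ under $\hat p_r$ and $p_r$, so it is at most $h(p_r,\hat p_r)$. The triangle inequality gives $h^2(p_r,p_r')\le4h^2(p_r,\hat p_r)$. By (2.2) we conclude that $dT\,\mathcal R(\hat\pi)\ge\Sigma/64$. ∎

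*Proof of Theorem 3.4.* We may assume that $\delta_G(K)>0$. Apply Proposition 4.5 to the sets of Lemma 4.2(b), with $\delta=\delta_G(K)$. They are connected, so $2/d\le\phi(W_i)\le D$. Hence $J_i=O(d\log d)$ and $1/J_i\ge c'\phi(W_i)/\log d$, where $c'>0$ depends only on $D$. The inequality in Lemma 4.2(b) finishes the proof. ∎

# 5 Extension of the results

## 5.1 Smoothing

The EM algorithm conditions on future readings as well as past ones. Suppose that each reading is kept with probability $\lambda\in(0,1]$. The *smoother* is the distribution of $X_w(t)$ given all kept readings in $[0,T]$. Define $\mathcal R_\lambda$ and $\mathcal S_\lambda$ as before, with the smoother in place of the exact filter, and let the estimates use all kept readings.

**Proposition 5.1.** *For the smoother of the cut network, $\int_0^1\mathcal R_\lambda\,d\lambda$ is at most the right-hand side of (3.1). Moreover, Corollary 3.3 remains true for smoothing, with the risk $\int_0^1\mathcal S_\lambda\,d\lambda$.*

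*Proof.* As in El Alaoui and Montanari (2021), we integrate over the amount of revealed data. Give each reading an independent uniform mark in $[0,1]$. Apply the chain rule in (4.2) in the order of the marks rather than of time. A reading with mark $\lambda$ is then predicted from the readings with smaller marks. Identity (2.2), with the mark as the ordering variable, gives the first claim. With (2.3) it also gives the sufficiency of hyperfiniteness.

For necessity take Model 1 and $\lambda\in[1-\gamma/8,1]$. The bound on $\mathsf H(U\mid\Pi)$ still holds, and at least $(2-\gamma/4)|\mathcal E_0|T$ coordinates are read on average. So Lemma 4.3 holds with $1/4$ in place of $1/2$. By Jensen's inequality it also holds for the smoother.

Lemma 4.4 already allows future readings, and discarding readings only makes $\Omega_\xi$ smaller. Thus (4.7) holds for the smoother. We obtain $\mathcal S_\lambda\ge\gamma q^{-D}\delta/16$ on an interval of length $\gamma/8$. ∎

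## 5.2 Unknown structure

Our lower bounds hold when the network is known. The upper bound survives when it has to be learned from the same incomplete data.

**Proposition 5.2.** *There is a filter which uses only $K,\Lambda,T$ and the sensors, and which for every $G$ and every CTBN on $G$ satisfies*

$$\mathcal R\le2\Lambda(1+\log m)\delta_G(K)+\frac{m+\log m+K\log d+Km^{K+1}\log(\Lambda T+1)}{T}.$$

*Proof.* A *candidate* for $w$ is a set of at most $K$ nodes containing $w$, together with a CTBN on the complete graph on this set. Its initial distribution is uniform, and its intensities are positive multiples of $1/T$ not exceeding $\Lambda+1/T$. There are at most $N=d^K(\Lambda T+1)^{Km^{K+1}}$ candidates.

Run the filter of each candidate. Average the results at $w$, with weights proportional to the product of the probabilities which the candidate assigned to the earlier readings of $w$. The product of the forecast probabilities of this mixture telescopes to the average of the products of the candidates. So its cumulative logarithmic loss at $w$ exceeds that of any candidate by at most $\log N$.

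Now raise each intensity of the cut network to the next strictly larger multiple of $1/T$. Each block becomes a candidate for all its nodes. The derivative of $x\mapsto Q\log(Q/x)-Q+x$ is at most 1, so (4.1) increases by at most $dm$.

The left-hand side of (4.2) is the expected excess logarithmic loss over the exact filter. For the mixture it is therefore at most $\mathrm{KL}(P\|\tilde P)+dm+d\log N$. We conclude by (2.1) and (2.2). ∎

On a hyperfinite class, with $m$ and $\Lambda$ fixed, every fixed accuracy is thus reached in polynomial time from an observation time $T=O(\log d)$.

# 6 Conclusions and discussion

We showed that the fragmentation profile plays for CTBNs the role which treewidth plays for static networks. Cutting the graph into small blocks always works when few edges have to be cut. When many have to be cut, there are networks on which no estimator of comparable degree succeeds. Under Assumption A, no algorithm of comparable cost improves on the block filter by more than logarithmic factors.

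The results have several limitations. The errors are averages, so they give no guarantee at a prescribed node, and the reading times are Poisson. The hard networks use more than two states per node, although in Theorem 3.2 this number does not grow with the graph. Theorem 3.4 is conditional, uses arrows in both directions, and has sensors which reveal only a part of the state. We do not know whether the same lower bounds hold for the binary log-linear networks of Shpak (2022), or whether the logarithmic factors in Theorem 3.4 can be removed.
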